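\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\sK}{\mathsf K}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Locally Private Sampling with Public Data:\\ Nonlinear Samplers, General Spaces, and Families of Priors}
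\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally private sampler releases one sample that imitates a user's distribution $p$. When a public prior $q$ is available, one may ask the sampler to leave $q$ unchanged. Zamanlooy, Diaz, and Asoodeh found the minimax $f$-divergence under this constraint for linear samplers, a finite alphabet, a single prior, and pure local differential privacy (LDP). We determine the minimax value over \emph{all} samplers. Under pure LDP, our formula covers finite alphabets and continuous classes with bounded density ratios, and it allows an arbitrary family of public priors. For a finite alphabet and one prior, we also solve the linear and the unrestricted problem under every functional notion of LDP, including approximate and Gaussian LDP. In each case one explicit sampler is optimal for all $f$-divergences. Linear samplers turn out to be strictly suboptimal under pure LDP for every non-uniform prior with full support: their total variation error can stay at or above $1/2$ while the optimal error tends to zero.
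\end{abstract}

\section{Introduction}

Differential privacy \citep{dwork} limits what the output of an algorithm reveals about any one person. In its local form \citep{kasi}, each user randomizes before sending anything, so the collector need not be trusted. A user often holds a whole dataset, however. \citet{husain} modelled this dataset as a distribution $p$ and asked for one private sample whose law is close to $p$. \citet{park} then found the samplers that minimize the worst-case $f$-divergence.

\citet{zda} brought public data into this problem. They represent it by a prior $q$ on $n$ letters and require that the input $q$ produce the output $q$. Their main theorem concerns \emph{linear} samplers $p\mapsto p\sK$, where $\sK$ is an $\eps$-LDP Markov kernel. With $g_f(a)=af(1/a)+(1-a)f(0)$, a non-increasing function, it states that the best worst-case $f$-divergence among these samplers is
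\begin{equation}\label{eq:old}
g_f\Big(\frac{e^\eps q_{\min}}{e^\eps q_{\min}+1-q_{\min}}\Big).
\end{equation}
A user who holds $p$ is free to process it nonlinearly, so \eqref{eq:old} is only an upper bound on the cost of preserving $q$. It also does not address continuous data, several public datasets, or relaxed privacy notions. This paper treats these questions.

\paragraph{Main Contributions}
\begin{itemize}
\item We find the exact minimax value over all $\eps$-LDP samplers that preserve a given family of public priors, on finite and continuous spaces and for every $f$-divergence (Theorem~\ref{thm:main}). One sampler attains it for all $f$, and its output is always at least as close to $p$ as any of the priors is (Theorem~\ref{thm:mech}).
\item In the setting of \citet{zda}, we show that the optimum over all samplers is
\begin{equation}\label{eq:new}
g_f\Big(\min\Big\{e^\eps q_{\min},\ \frac{e^\eps}{e^\eps+n-1}\Big\}\Big).
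\end{equation}
Preserving $q$ therefore costs nothing once $q_{\min}\ge1/(e^\eps+n-1)$. For total variation, the ratio of \eqref{eq:old} to \eqref{eq:new} is unbounded.
\item We extend both \eqref{eq:old} and \eqref{eq:new} to every functional notion of LDP (Theorems~\ref{thm:func} and~\ref{thm:funcmech}).
\item We identify two obstacles to further generalization (Proposition~\ref{prop:limits}). With approximate LDP and a restricted class of inputs, the optimal sampler can depend on $f$. With a non-uniform discrete reference measure, computing the minimax value is NP-hard.
\end{itemize}

\subsection{Related Work}

The closest result is \eqref{eq:old}. To our knowledge, it is the only previous minimax theorem for samplers that must preserve a prior.

Without that constraint, \citet{park} solved the pure-LDP problem for the finite simplex and for densities bounded above and below by multiples of a reference density. \citet{gla} extended this to functional LDP. They model public data by taking the prior as the reference distribution and measuring error only in a neighborhood of it, and they impose no invariance. \citet{lga} obtained optimal clipping samplers under approximate LDP and studied the release of several samples; see also \citet{asoodeh}. In our problem the priors need not equal the reference measure. They may even vanish where private distributions have mass. As a result, the optimal clipping bounds are in general proportional neither to the reference density nor to a prior.

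We use several existing ideas. The clipping map is due to \citet{husain}, and \citet{park} showed, for their bounds, that it is a projection for all $f$-divergences at once. \citet{takakura} observed that the outputs of any $\eps$-LDP sampler lie in a band around some base measure, and they optimized that measure for Wasserstein loss. Densities clipped to a band also appear in robust testing \citep{kassam}. We compare divergences through the integral representation in \citet{lv}. Kernels that preserve a distribution are known in disclosure control as invariant post-randomization \citep{pram,nayak}, and mixing the input with a fixed distribution is a classical device that \citet{park} and \citet{gla} also use. Our contribution is the optimal band under an invariance constraint, together with the matching lower bounds.

\subsection{Notation}

We write $\Delta(\X)$ for the probability measures on $\X$, $\delta_i$ for a point mass, $x_+=\max\{x,0\}$, and $\clip(x;u,v)=\min\{\max\{x,u\},v\}$ for $u\le v$. Given a reference probability measure $\mu$, we identify a distribution $p\ll\mu$ with its density. Integrals without a differential are taken against $\mu$, and inequalities between densities hold almost everywhere. In statements specific to $\X=[n]=\{1,\dots,n\}$, where $n\ge2$, we use probability vectors and put $q_{\min}=\min_iq_i$.

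\section{Preliminaries}

\subsection{$f$-divergences}

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. If $P$ and $R$ have densities $p$ and $r$ with respect to some measure $\nu$, then $D_f(P\|R)=\int rf(p/r)\,d\nu$. The conventions are $f(0)=f(0+)$, $0f(x/0)=x\lim_{t\to\infty}f(t)/t$, and $0\cdot\infty=0$. In particular, $D_f(\delta_i\|r)=g_f(r_i)$. For $\gamma>0$, the hockey-stick divergence is
\[
H_\gamma(P\|R)=\int(p-\gamma r)_+\,d\nu=1-\gamma+\int(\gamma r-p)_+\,d\nu .
\]
Thus $H_1=\tv$.

\subsection{Mollifiers}

A set $\M\subseteq\Delta(\X)$ is an \emph{$\eps$-mollifier} \citep{husain} if $P(B)\le e^\eps P'(B)$ for all $P,P'\in\M$ and all events $B$. Call a function $m\ge0$ a \emph{floor} if $\int m\le1\le e^\eps\int m$. A floor defines the $\eps$-mollifier
\[
\M(m)=\Big\{r:\ m\le r\le e^\eps m,\ \int r=1\Big\}.
\]
The \emph{clipping map} sends a density $p$ to
\begin{equation}\label{eq:clip}
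\Pi_m(p)=\clip(\kappa p;\,m,\,e^\eps m),
\end{equation}
where $\kappa\ge0$ makes the integral equal to one. The right side is continuous and non-decreasing in $\kappa$, so all such $\kappa$ give the same density. If there is no such $\kappa$, then $e^\eps\int_{\{p>0\}}m+\int_{\{p=0\}}m\le1$. In this \emph{degenerate case}, we let $\Pi_m(p)$ be $e^\eps m$ on $\{p>0\}$ and $\beta m$ on $\{p=0\}$, with $\beta\in[1,e^\eps]$ chosen to normalize. Note that $\Pi_m$ takes values in $\M(m)$ and fixes each element of $\M(m)$.

\subsection{Locally Private Samplers}

A \emph{sampler} is any map $\A:\Delta(\X)\to\Delta(\X)$; the user releases one draw from $\A(p)$. It is \emph{linear} if $\A(p)=p\sK$ for a Markov kernel $\sK$, and it is \emph{$\eps$-LDP} if its range is an $\eps$-mollifier. It \emph{preserves} a family $\Q$ if $\A(q)=q$ for every $q\in\Q$.

\begin{definition}[Functional LDP]\label{def:F}
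Let $F:[0,1]\to[0,1]$ be continuous, concave, and non-decreasing, with $F(x)\ge x$ and $F(1-F(x))\ge1-x$ for all $x$. A sampler is \emph{$F$-LDP} if $\A(p)(B)\le F(\A(p')(B))$ for all inputs $p,p'$ and all events $B$.
\end{definition}

This is the notion of \citet{drs} with trade-off function $1-F$. The last condition on $F$ holds for every symmetric trade-off function, and they show that symmetry entails no loss of generality. The choice $F(x)=\min\{1,\,e^\eps x+\delta,\,1-e^{-\eps}(1-\delta-x)\}$ gives $(\eps,\delta)$-LDP. The choice $F(x)=\Phi(\Phi^{-1}(x)+\eta)$, with $\Phi$ the standard normal distribution function, gives $\eta$-Gaussian LDP.

\section{Main Results: Minimax Optimal Samplers}

Fix $\eps>0$, a probability space $(\X,\mu)$, and constants $0\le c_1<1<c_2<\infty$. On an infinite space, the unrestricted minimax problem is degenerate \citep{park}. We therefore use the class of private distributions introduced there:
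\[
\cP=\Big\{p:\ c_1\le p\le c_2,\ \int p=1\Big\},\qquad \alpha=\frac{1-c_1}{c_2-c_1}.
\]

\begin{assumption}\label{as}
Either $\mu$ is atomless, or $\mu$ is uniform on $n$ points and $n\alpha$ is an integer.
\end{assumption}

The whole simplex $\Delta([n])$ is the case of uniform $\mu$ with $c_1=0$ and $c_2=n$. The assumption places no restriction on the priors.

Let $\Q$ be a family of densities, the \emph{public priors}. It may be empty or infinite, and it need not lie in $\cP$. We assume that $\Q$ is an $\eps$-mollifier, since otherwise no $\eps$-LDP sampler preserves it. The quantity of interest is
\begin{equation}\label{eq:problem}
\Gamma_f(\cP,\Q,\eps)=\inf_{\substack{\A\text{ is }\eps\text{-LDP}\\ \A\text{ preserves }\Q}}\ \sup_{p\in\cP}D_f(p\|\A(p)).
\end{equation}
An $\eps$-LDP kernel contracts total variation by a factor of at most $1-e^{-\eps}$, so it preserves at most one distribution. Nonlinear samplers are thus necessary as soon as there are two priors. They also help when there is only one.

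\begin{example}\label{ex:gap}
Let $\X=[n]$ and $q_{\min}=1/(e^\eps+n-1)$. By \eqref{eq:old}, every linear $\eps$-LDP sampler that preserves $q$ has worst-case $\tv$ error at least
\[
\frac{e^\eps+n-2}{2e^\eps+n-2}\ge\frac12 .
\]
By \eqref{eq:new}, the optimal error is $(n-1)/(e^\eps+n-1)$, which tends to $0$ as $\eps\to\infty$.
\end{example}

\subsection{Optimal Utility}

The priors enter only through two envelopes,
\[
\ell=e^{-\eps}\esssup_{q\in\Q}q,\qquad h=\essinf_{q\in\Q}q .
\]
These are the essential supremum and infimum of a family of functions, so they are pointwise when $\Q$ is countable. For empty $\Q$, put $\ell=0$ and $h=\infty$. Since $\Q$ is a mollifier, $\ell\le h$. For $\tau\ge0$, let
\[
m_\tau=\clip(\tau;\ell,h),
\]
and let $m_\tau^\uparrow:(0,1)\to[0,\infty)$ be its quantile function under $\mu$. Put $\rho=\min\{e^\eps,c_2/c_1\}$, with $c_2/0=\infty$. For $t\in(0,1)$, define
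\[
(\pi(t),s(t))=\begin{cases}(c_2,\rho),&t\le\alpha,\\(c_1,1),&t>\alpha,\end{cases}
\qquad
R_\tau(t)=\clip\big(s(t)\tau;\ m_\tau^\uparrow(t),\ e^\eps m_\tau^\uparrow(t)\big).
\]

\begin{theorem}[Optimal Utility on General Spaces]\label{thm:main}
Suppose that Assumption~\ref{as} holds. There is a $\tau\in(0,\infty)$ with
\begin{equation}\label{eq:tau}
\int_0^1R_\tau(t)\,dt=1 .
\end{equation}
For any such $\tau$ and every $f$,
\begin{equation}\label{eq:value}
\Gamma_f(\cP,\Q,\eps)=D_f(\pi\|R_\tau)=\int_0^1R_\tau(t)\,f\Big(\frac{\pi(t)}{R_\tau(t)}\Big)\,dt .
\end{equation}
If $\Q=\{q\}$ and $q^\uparrow$ is the quantile function of $q$ under $\mu$, then
\begin{equation}\label{eq:single}
R_\tau(t)=\clip\big(s(t)\tau;\ e^{-\eps}q^\uparrow(t),\ e^\eps q^\uparrow(t)\big).
\end{equation}
\end{theorem}

The scalar equation \eqref{eq:tau} does not involve $f$. For empty $\Q$, it gives $\tau=1/(\alpha\rho+1-\alpha)$, and \eqref{eq:value} reduces to the two-point formula of \citet{park}. In general, $R_\tau$ can take a continuum of values (see Section~\ref{sec:comp}). On the finite simplex, $\tau$ can be eliminated.

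\begin{corollary}[Families of Discrete Priors]\label{cor:family}
Let $\Q\subseteq\Delta([n])$ be a nonempty $\eps$-mollifier. Put $\underline q=\inf_{q\in\Q}q_{\min}$ and $\bar q_j=\sup_{q\in\Q}q_j$, and label the letters so that $\bar q_1\ge\dots\ge\bar q_n$. Then $\Gamma_f(\Delta([n]),\Q,\eps)=g_f(a^*)$, where
\[
a^*=\min\Big\{e^\eps\underline q,\ \min_{0\le k<n}\frac{e^\eps-\sum_{j\le k}\bar q_j}{e^\eps+n-1-k}\Big\}.
\]
\end{corollary}

For one prior on a finite alphabet, we can allow any functional privacy guarantee. Let $\Gamma_f(q,F)$ be the infimum of $\sup_{p\in\Delta([n])}D_f(p\|\A(p))$ over $F$-LDP samplers that preserve $q$. Let $\Gamma_f^{\rm lin}(q,F)$ be the same infimum over linear samplers. For $t\in[0,1/2]$, let $b(t)\in[0,t]$ be the solution of
\begin{equation}\label{eq:b}
tF(b)+(1-t)b=t .
\end{equation}
It exists and is unique, because the left side is continuous, strictly increasing in $b$, at most $t$ at $b=0$, and at least $t$ at $b=t$.

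\begin{theorem}[Optimal Utility under Functional LDP]\label{thm:func}
For every $q\in\Delta([n])$, every $F$ as in Definition~\ref{def:F}, and every $f$,
\[
\Gamma_f(q,F)=g_f\big(F(\min\{q_{\min},b(1/n)\})\big),
\qquad
\Gamma^{\rm lin}_f(q,F)=g_f\big(F(b(q_{\min}))\big).
\]
\end{theorem}

For $(\eps,\delta)$-LDP, we have $F(x)=e^\eps x+\delta$ on $[0,(1-\delta)/(e^\eps+1)]$. Hence $b(t)=(1-\delta)t/(e^\eps t+1-t)$, which gives the following.

\begin{corollary}[Approximate LDP]\label{cor:approx}
Under $(\eps,\delta)$-LDP,
\[
\Gamma_f=g_f\Big(\delta+e^\eps\min\Big\{q_{\min},\frac{1-\delta}{e^\eps+n-1}\Big\}\Big),
\qquad
\Gamma_f^{\rm lin}=g_f\Big(\delta+\frac{(1-\delta)e^\eps q_{\min}}{e^\eps q_{\min}+1-q_{\min}}\Big).
\]
\end{corollary}

At $\delta=0$, these are \eqref{eq:new} and \eqref{eq:old}. If $\delta<1$ and $0<q_{\min}<1/n$, the first argument of $g_f$ is strictly larger than the second. Linear samplers are then strictly suboptimal whenever $g_f$ is strictly decreasing, as it is for $g_\tv(a)=1-a$ and $g_\kl(a)=\log(1/a)$.

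\subsection{Optimal Mechanisms}

The sampler $\A^*$ that attains \eqref{eq:value} is built in three steps. Only the last one uses private data.

\textbf{Step 1.} Compute $\ell$ and $h$. A mollifier $\M(m)$ contains $\Q$ exactly when $\ell\le m\le h$.

\textbf{Step 2.} Solve \eqref{eq:tau} and set $m=m_\tau$. This floor is constant wherever the priors permit it to be.

\textbf{Step 3.} Given a density $p$, sample from $\A^*(p)=\Pi_m(p)$. Inputs without a density are sent to a fixed element of $\M(m)$.

\begin{theorem}[Optimal Sampler]\label{thm:mech}
Under Assumption~\ref{as}, $m$ is a floor, and $\A^*$ is $\eps$-LDP and preserves $\Q$. For every $f$,
\[
\sup_{p\in\cP}D_f(p\|\A^*(p))=\Gamma_f(\cP,\Q,\eps).
\]
Moreover, $D_f(p\|\A^*(p))\le D_f(p\|q)$ for every density $p$, every $q\in\Q$, and every $f$.
\end{theorem}

The last inequality strengthens the guarantee $\tv(p,p\sK)\le2\tv(p,q)$ of \citet{zda}: it drops the factor $2$ and holds for all divergences.

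\begin{theorem}[Optimal Samplers under Functional LDP]\label{thm:funcmech}
Let $q\in\Delta([n])$. The following samplers are well defined and $F$-LDP, and they preserve $q$.
\begin{enumerate}
\item[(a)] Put $b=\min\{q_{\min},b(1/n)\}$ and $\lambda=F(b)-b$. Let $m_i=\max\{b,\theta q_i\}$, with $\theta\in[0,1]$ chosen so that $\sum_im_i=1-\lambda$. Let
\[
\A(p)_i=\max\{m_i,\kappa p_i\},
\]
with $\kappa$ chosen to normalize. For every $f$, this sampler attains $\Gamma_f(q,F)$ and satisfies $D_f(p\|\A(p))\le D_f(p\|q)$ for all $p$.
\item[(b)] Put $b=b(q_{\min})$ and $\lambda=F(b)-b$. For every $f$, the linear sampler $\A(p)=\lambda p+(1-\lambda)q$ attains $\Gamma_f^{\rm lin}(q,F)$.
\end{enumerate}
\end{theorem}

Given $b$ and $\lambda$, the constants $\theta$ and $\kappa$ can be found by sorting in $O(n\log n)$ time. Part (b) shows that a plain mixture already attains \eqref{eq:old}, for which \citet{zda} used a recursively defined kernel.

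\subsection{Limits of the Characterization}

Theorem~\ref{thm:main} allows restricted classes $\cP$ under pure LDP. Theorem~\ref{thm:func} allows all functional privacy notions on the full simplex. The next result shows that optimality for all $f$ at once fails in their common generalization. It also explains the role of Assumption~\ref{as}.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] Let $\X=\{0,1,2,3\}$, let $\cP$ consist of the probability vectors with entries at most $1/2$, and let $q=(0,\frac13,\frac13,\frac13)$. Among $(\log2,\frac13)$-LDP samplers that preserve $q$, none is minimax optimal over $\cP$ for both $\tv$ and $\kl$.
\item[(b)] Let $c_1=0$ and $c_2=2$. Given a finitely supported $\mu$ with rational masses, it is NP-hard to decide whether $\Gamma_\tv(\cP,\{\mu\},\log2)=1/3$.
\end{enumerate}
\end{proposition}

The failure in (a) comes from the invariance constraint. Without it, the same instance has a sampler that is optimal for all $f$ \citep{gla}. We do not determine the $f$-dependent optimum for restricted classes under approximate LDP.

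\section{Overview of Proofs}\label{sec:overview}

This section outlines the arguments, and the appendix gives them in full. Fix a solution $\tau$ of \eqref{eq:tau} and put $m=m_\tau$. It suffices to compare hockey-stick divergences, because every $f$-divergence is a mixture of them.

Call $S\subseteq\X$ a \emph{low set} if $\mu(S)=\alpha$ and $m(x)\le m(x')$ whenever $x\in S$ and $x'\notin S$. For a low set $S$, define
\begin{equation}\label{eq:pair}
p_S=c_2\one_S+c_1\one_{S^c},\qquad y_S=\tau(\rho\one_S+\one_{S^c}),\qquad r_S=\clip(y_S;m,e^\eps m).
\end{equation}
The pair $(p_S,r_S)$ is a copy of $(\pi,R_\tau)$ on $\X$. Our first step is to show that every admissible sampler does badly on one of the inputs $p_S$.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{as}, for every $\eps$-LDP sampler $\A$ that preserves $\Q$, there is a $p\in\cP$ such that $D_f(p\|\A(p))\ge D_f(\pi\|R_\tau)$ for all $f$.
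\end{proposition}

\begin{proof}[Sketch of Proof]
The output densities of $\A$ lie between $w$ and $e^\eps w$ for some $w$ with $\ell\le w\le h$. Choose a low set $S$ that either lies in $\{w<\tau\}$ or contains it. When $\rho=e^\eps$, the first alternative forces $\A(p_S)$ to lie below $r_S$ on $S$, and the second forces it to lie above $r_S$ off $S$. Together with the bounds $\ell$ and $e^\eps h$, either conclusion controls every $H_\gamma$.
\end{proof}

The second step is the matching upper bound.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as}, $D_f(p\|\Pi_m(p))\le D_f(\pi\|R_\tau)$ for all $p\in\cP$ and all $f$.
\end{proposition}

\begin{proof}[Sketch of Proof]
The quantity $H_\gamma(p\|\Pi_m(p))$ is the larger of two terms, each equal to some $\int(p-\beta m)_+$ plus a constant. Over $\cP$, all such terms are maximized by the same input $p_S$.
\end{proof}

For functional LDP, the following lemma plays the role of the band $\M(m)$. For a constant vector $m$, it amounts to the privacy of the mixture sampler of \citet{gla}.

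\begin{lemma}\label{lem:floor}
Let $b\in[0,1]$ and $\lambda=F(b)-b$. Suppose that $m\in\mathbb R^n$ satisfies $m_i\ge b$ for all $i$ and $\sum_im_i=1-\lambda$. Then $r(B)\le F(r'(B))$ for all $B\subseteq[n]$ and all probability vectors $r,r'\ge m$.
\end{lemma}

\section{Comparisons}\label{sec:comp}

All values in this section are evaluations of the formulas above.

\subsection{A Discrete Prior}

Take $q=(0.01,0.99)$. The table lists worst-case $\tv$ errors under $\eps$-LDP.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\eps=3$&$\eps=4$&$\eps=5$&$\eps=8$\\
\midrule
Best linear sampler preserving $q$, from \eqref{eq:old}&0.831&0.645&0.400&0.0321\\
Best sampler preserving $q$, from \eqref{eq:new}&0.799&0.454&0.0067&0.00034\\
Best sampler with no invariance \citep{park}&0.047&0.018&0.0067&0.00034\\
\bottomrule
\end{tabular}
\end{center}

For $\eps\ge\log99$, preserving $q$ is free. At $\eps=5$, the error of the best linear sampler is about $60$ times the optimum.

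\subsection{A Continuous Prior}

Let $\mu$ be uniform on $[0,1]$, and take $c_1=0$, $c_2=2$, $q(x)=2x$, and $e^\eps\ge2$. For $\tau=2e^{-\eps}$, formula \eqref{eq:single} gives $R_\tau(t)=\min\{2,2e^\eps t\}$ for $t\le1/2$ and $R_\tau(t)=2e^{-\eps}$ for $t>1/2$. This function integrates to one, so
\[
\Gamma_\tv=e^{-\eps},\qquad\Gamma_\kl=2e^{-\eps},\qquad\Gamma_{\chi^2}=\infty .
\]
Without invariance, the three values are $1/(e^\eps+1)$, $\log(1+e^{-\eps})$, and $e^{-\eps}$. The cost of preserving a continuous prior thus depends strongly on the divergence, although the optimal sampler does not.

\begin{thebibliography}{99}
\bibitem[Asoodeh(2026)]{asoodeh} S.~Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.
\bibitem[Dong et al.(2022)]{drs} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84(1), 2022.
\bibitem[Dwork et al.(2006)]{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
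\bibitem[Ghoukasian et al.(2025)]{gla} H.~Ghoukasian, B.~Lee, and S.~Asoodeh. Locally optimal private sampling: Beyond the global minimax. In \emph{NeurIPS}, 2025. arXiv:2510.09485.
\bibitem[Gouweleeuw et al.(1998)]{pram} J.~Gouweleeuw, P.~Kooiman, L.~Willenborg, and P.-P. de~Wolf. Post randomisation for statistical disclosure control: Theory and implementation. \emph{J. Official Statistics}, 14(4), 1998.
\bibitem[Husain et al.(2020)]{husain} H.~Husain, B.~Balle, Z.~Cranko, and R.~Nock. Local differential privacy for sampling. In \emph{AISTATS}, 2020.
\bibitem[Karp(1972)]{karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem[Kasiviswanathan et al.(2011)]{kasi} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem[Kassam(1981)]{kassam} S.~A. Kassam. Robust hypothesis testing for bounded classes of probability densities. \emph{IEEE Trans. Inf. Theory}, 27(2), 1981.
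\bibitem[Lee et al.(2026)]{lga} B.~Lee, H.~Ghoukasian, and S.~Asoodeh. Locally private multi-sampling. arXiv:2612.22436, 2026.
\bibitem[Liese and Vajda(2006)]{lv} F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inf. Theory}, 52(10), 2006.
\bibitem[Nayak and Adeshiyan(2014)]{nayak} T.~K. Nayak and S.~A. Adeshiyan. On invariant post randomization for statistical disclosure control. U.S. Census Bureau Research Report, Disclosure Avoidance \#2014-01, 2014.
\bibitem[Park et al.(2024)]{park} H.-Y. Park, S.~Asoodeh, and S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. In \emph{NeurIPS}, 2024. arXiv:2410.22699.
\bibitem[Takakura et al.(2026)]{takakura} S.~Takakura, S.~P. Liew, and S.~Hasegawa. Differentially private sampling from distributions via Wasserstein projection. arXiv:2605.10015, 2026.
\bibitem[Zamanlooy et al.(2025)]{zda} B.~Zamanlooy, M.~Diaz, and S.~Asoodeh. Locally private sampling with public data. In \emph{AISTATS}, PMLR 258:622--630, 2025. arXiv:2411.08791.
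\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminary Results}

The first lemma is standard \citep{lv}. We include its proof to cover infinite values.

\begin{lemma}\label{lem:hockey}
If $H_\gamma(P\|R)\le H_\gamma(P'\|R')$ for all $\gamma>0$, then $D_f(P\|R)\le D_f(P'\|R')$ for all $f$.
\end{lemma}

\begin{proof}
Adding a multiple of $t-1$ to $f$ does not change $D_f$, so assume that $f'_+(1)=0$. Let $\sigma$ be the Stieltjes measure of the right derivative $f'_+$. Taylor's formula gives
\[
yf(x/y)=\int_{(0,1]}(\gamma y-x)_+\,\sigma(d\gamma)+\int_{(1,\infty)}(x-\gamma y)_+\,\sigma(d\gamma)
\]
for $x,y>0$. By monotone convergence, this also holds when $x=0$ or $y=0$. Tonelli's theorem now yields $D_f(P\|R)=\int[H_\gamma(P\|R)-(1-\gamma)_+]\,\sigma(d\gamma)$.
\end{proof}

We have $g_f(a)=D_f(\mathrm{Ber}(1)\|\mathrm{Ber}(a))$ and $H_\gamma(\mathrm{Ber}(1)\|\mathrm{Ber}(a))=(1-\gamma a)_+$. The lemma therefore shows that $g_f$ is non-increasing on $[0,1]$ and that
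\begin{equation}\label{eq:ratio}
r\ge ap\quad\Longrightarrow\quad D_f(p\|r)\le g_f(a).
\end{equation}

The next lemma extends the projection property of \citet{park} to arbitrary floors and computes the projection error. It does not use Assumption~\ref{as}.

\begin{lemma}\label{lem:proj}
Let $m$ be a floor, $p$ a density, and $\gamma>0$. Put
\[
T_1(p)=\int(p-\gamma e^\eps m)_+,\qquad
T_2(p)=1-\gamma+\int(\gamma m-p)_+=\int(p-\gamma m)_+-\gamma\Big(1-\int m\Big).
\]
Then, for every $r\in\M(m)$,
\[
H_\gamma(p\|\Pi_m(p))=\max\{T_1(p),T_2(p)\}\le H_\gamma(p\|r).
\]
\end{lemma}

\begin{proof}
The inequality follows from $m\le r\le e^\eps m$ and the two expressions for $H_\gamma$. It remains to show that $r=\Pi_m(p)$ satisfies $H_\gamma(p\|r)\le\max\{T_1(p),T_2(p)\}$.

Suppose that $\gamma\kappa\ge1$ in \eqref{eq:clip}. Wherever $p>\gamma r$, we have $\kappa p>r$, and hence $r=e^\eps m$. In the degenerate case, $p>\gamma r$ implies $p>0$, so again $r=e^\eps m$. In both situations, $H_\gamma(p\|r)\le T_1(p)$.

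Suppose that $\gamma\kappa<1$. Wherever $\gamma r>p$, we have $r>\kappa p$, and hence $r=m$. Thus $H_\gamma(p\|r)\le T_2(p)$.
\end{proof}

From now on, we fix versions of $\ell$ and $h$ with $0\le\ell\le h$ and $\ell<\infty$ everywhere.

\begin{lemma}\label{lem:tau}
Equation \eqref{eq:tau} has a solution in $(0,\infty)$. Moreover, for every $\tau\ge0$ and every $y\in[\tau,e^\eps\tau]$,
\begin{equation}\label{eq:identity}
\clip(y;m_\tau,e^\eps m_\tau)=\clip(y;\ell,e^\eps h).
\end{equation}
\end{lemma}

\begin{proof}
We first check that $\int\ell<1<e^\eps\int h$. This is clear for empty $\Q$. Otherwise, $\ell\le q\le e^\eps h$ for all $q\in\Q$. If either integral were equal to one, all the priors would coincide with a single density $q$. Then $\ell=e^{-\eps}q$ and $h=q$, so the two integrals would be $e^{-\eps}$ and $e^\eps$, a contradiction.

Let $J(\tau)=\int_0^1R_\tau(t)\,dt$. We have $|m_\tau-m_{\tau'}|\le|\tau-\tau'|$, and the same bound holds for the quantile functions. Hence $J$ is $e^\eps$-Lipschitz. Next, $J(0)=\int\ell<1$. Finally, since $m_\tau\ge\min\{\tau,h\}$,
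\[
J(\tau)\ge\int\min\{\tau,e^\eps m_\tau\}\ge\int\min\{\tau,e^\eps h\}\longrightarrow e^\eps\int h>1\qquad(\tau\to\infty).
\]
So a solution exists.

For \eqref{eq:identity}, there are three cases. If $\ell\le\tau\le h$, both sides equal $y$. If $\tau>h$, both equal $\min\{y,e^\eps h\}$. If $\tau<\ell$, both equal $\max\{y,\ell\}$.
\end{proof}

In the next lemma and in the proofs of Propositions~\ref{prop:lower} and~\ref{prop:upper}, $\tau$ solves \eqref{eq:tau} and $m=m_\tau$.

\begin{lemma}\label{lem:low}
Suppose that Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] Let $W$ be a measurable set with $m\le\tau$ on $W$ and $m\ge\tau$ off $W$, for instance $W=\{m<\tau\}$. Then there is a low set $S$ with $S\subseteq W$ or $S\supseteq W$.
\item[(b)] For every low set $S$, we have $p_S\in\cP$, $r_S\in\M(m)$, and $D_f(p_S\|r_S)=D_f(\pi\|R_\tau)$ for all $f$. In particular, $m$ is a floor.
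\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\tilde m=m+\one_{W^c}$, and choose $z$ with $\mu(\tilde m<z)\le\alpha\le\mu(\tilde m\le z)$. By Assumption~\ref{as}, there is a set $S$ of measure $\alpha$ with $\{\tilde m<z\}\subseteq S\subseteq\{\tilde m\le z\}$.

If $m(x)>m(x')$, we cannot have both $x\in W$ and $x'\notin W$, so $\tilde m(x)>\tilde m(x')$. Therefore $S$ is a low set. If there were points $x\in S\setminus W$ and $x'\in W\setminus S$, then $\tau+1\le\tilde m(x)\le\tilde m(x')\le\tau$, which is impossible.

(b) For every $v$, one of the sets $S$ and $\{m\le v\}$ contains the other. Hence $\mu(S\cap\{m\le v\})=\min\{\alpha,\mu(m\le v)\}$. This is also the Lebesgue measure of $(0,\alpha]\cap\{m^\uparrow_\tau\le v\}$. It follows that $(\one_S,m)$ under $\mu$ has the same law as $(\one_{(0,\alpha]},m_\tau^\uparrow)$ under Lebesgue measure. Thus $(p_S,r_S)$ and $(\pi,R_\tau)$ have the same joint law. The claims follow, because $\pi$ and $R_\tau$ integrate to one and $m\le r_S\le e^\eps m$.
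\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
For $p\in\cP\cup\Q$, let $u_p$ be the density of the part of $\A(p)$ that is absolutely continuous with respect to $\mu$. Given $p$ and $p'$, apply the privacy inequality outside a $\mu$-null set that carries both singular parts. This gives $u_p\le e^\eps u_{p'}$. Hence $w=\essinf_pu_p$ satisfies
\[
w\le u_p\le e^\eps w\qquad\text{for all }p\in\cP\cup\Q .
\]
Since $u_q=q$ for $q\in\Q$, we have $\ell\le w\le h$. Choose a version of $w$ for which this holds everywhere.

Let $W=\{w<\tau\}$. On $W$ we have $\ell<\tau$, so $m\le\tau$. Off $W$ we have $h\ge\tau$, so $m\ge\tau$. Take a low set $S$ from Lemma~\ref{lem:low}(a), and write $p=p_S$, $y=y_S$, $r=r_S$, and $u=u_{p_S}$. Then $\ell\le u\le e^\eps h$, and $r=\clip(y;\ell,e^\eps h)$ by \eqref{eq:identity}. Consequently:
\begin{enumerate}
\item[(i)] wherever $r<y$, we have $r=e^\eps h\ge u$;
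\item[(ii)] wherever $r>y$, we have $r=\ell\le u$.
\end{enumerate}

Fix $\gamma>0$ and let $B=\{p>\gamma r\}$. We claim that
\begin{equation}\label{eq:dichotomy}
u\le r\ \text{ on }B,\qquad\text{or}\qquad u\ge r\ \text{ on }B^c .
\end{equation}
The ratio $p/y$ equals $\gamma_2=c_2/(\rho\tau)$ on $S$ and $\gamma_1=c_1/\tau$ off $S$. The definition of $\rho$ gives $\gamma_1\le\gamma_2$.

\textbf{Case 1: $\gamma\ge\gamma_2$.} On $B$, we have $\gamma r<p\le\gamma y$. By (i), $u\le r$ on $B$.

\textbf{Case 2: $\gamma<\gamma_1$.} On $B^c$, we have $\gamma r\ge p>\gamma y$. By (ii), $u\ge r$ on $B^c$.

\textbf{Case 3: $\gamma_1\le\gamma<\gamma_2$.} Here $\rho<c_2/c_1$, so $\rho=e^\eps$. The argument of Case 1 gives $u\le r$ on $B\cap S^c$. The argument of Case 2 gives $u\ge r$ on $B^c\cap S$. If $S\subseteq W$, then on $S$,
\[
u\le e^\eps w\le\min\{e^\eps\tau,e^\eps h\}\le r,
\]
so $u\le r$ on all of $B$. If $S\supseteq W$, then on $S^c$,
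\[
u\ge w\ge\max\{\tau,\ell\}\ge r,
\]
so $u\ge r$ on all of $B^c$. This proves \eqref{eq:dichotomy}.

Since $\int u\le1=\int r$, either alternative in \eqref{eq:dichotomy} implies $\int_Bu\le\int_Br$. The singular part of $\A(p)$ contributes nothing to $H_\gamma(p\|\A(p))$, so
\[
H_\gamma(p\|\A(p))=\int(p-\gamma u)_+\ge\int_B(p-\gamma u)\ge\int_B(p-\gamma r)=H_\gamma(p\|r).
\]
The set $S$ does not depend on $\gamma$. Lemmas~\ref{lem:hockey} and~\ref{lem:low}(b) complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Let $S$ be a low set, and choose $z$ with $m\le z$ on $S$ and $m\ge z$ off $S$. Write $p\in\cP$ as $c_1+(c_2-c_1)\phi$, where $0\le\phi\le1$ and $\int\phi=\alpha$. For $\beta\ge0$, the function $G(v)=(c_2-\beta v)_+-(c_1-\beta v)_+$ is bounded and non-increasing. Hence $(\phi-\one_S)(G(m)-G(z))\le0$. Integrating and using $\int\phi=\mu(S)$ gives $\int\phi\,G(m)\le\int_SG(m)$. By convexity of $x\mapsto(x-\beta m)_+$,
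\[
\int(p-\beta m)_+\le\int(c_1-\beta m)_++\int\phi\,G(m)\le\int(c_1-\beta m)_++\int_SG(m)=\int(p_S-\beta m)_+ .
\]
Taking $\beta=\gamma e^\eps$ and $\beta=\gamma$ shows that $T_j(p)\le T_j(p_S)$ for $j=1,2$. Since $r_S\in\M(m)$, Lemma~\ref{lem:proj} gives
\[
H_\gamma(p\|\Pi_m(p))\le\max\{T_1(p_S),T_2(p_S)\}\le H_\gamma(p_S\|r_S)
\]
for all $\gamma>0$. Now apply Lemmas~\ref{lem:hockey} and~\ref{lem:low}(b).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:mech}}

\begin{proof}
Lemma~\ref{lem:tau} provides $\tau$, and Lemma~\ref{lem:low} shows that $m$ is a floor. The range of $\A^*$ lies in $\M(m)$, so $\A^*$ is $\eps$-LDP. Every $q\in\Q$ satisfies $m\le h\le q\le e^\eps\ell\le e^\eps m$. Hence $q\in\M(m)$ and $\A^*(q)=q$. Propositions~\ref{prop:lower} and~\ref{prop:upper} now give \eqref{eq:value} and the optimality of $\A^*$. Lemma~\ref{lem:proj} with $r=q$, followed by Lemma~\ref{lem:hockey}, gives $D_f(p\|\A^*(p))\le D_f(p\|q)$.

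If $\Q=\{q\}$, then $m_\tau$ is a continuous non-decreasing function of $q$. Thus $m_\tau^\uparrow=\clip(\tau;e^{-\eps}q^\uparrow,q^\uparrow)$, and \eqref{eq:single} follows from the pointwise identity \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:family}}

\begin{proof}
Define
\[
\psi(a)=a+e^{-\eps}\sum_{j<n}\max\{a,\bar q_j\}
=\max_{0\le k<n}\Big[a+e^{-\eps}\Big(\sum_{j\le k}\bar q_j+(n-1-k)a\Big)\Big].
\]
This function is strictly increasing. It equals $1$ at the inner minimum in the definition of $a^*$.

Let $\A$ be $\eps$-LDP and preserve $\Q$, and put $a=\min_i\A(\delta_i)_i$. Comparing $\A(\delta_i)$ with the priors gives $a\le e^\eps\underline q$. For $j<n$, comparing $\A(\delta_n)$ with $\A(\delta_j)$ and with the priors gives $\A(\delta_n)_j\ge e^{-\eps}\max\{a,\bar q_j\}$. Summing the entries of $\A(\delta_n)$ shows that $\psi(a)\le1$. Thus $a\le a^*$, and $\Gamma_f\ge g_f(a^*)$.

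For the reverse inequality, divide $\tau,\ell,h,m$, and $r_S$ by $n$ to pass from densities to masses. A low set is a singleton $\{i\}$ at which $m$ is smallest. By Theorem~\ref{thm:main} and Lemma~\ref{lem:low}(b), $\Gamma_f=g_f(a^\circ)$, where $a^\circ=\clip(e^\eps\tau;m_i,e^\eps m_i)$.

If $m_i<\tau$, then $a^\circ=e^\eps h_i\ge e^\eps\underline q$. Otherwise, $m\ge\tau$ everywhere. In that case $m=\max\{\tau,\ell\}$, $a^\circ\ge e^\eps\tau$, and $r_S=m$ off $\{i\}$, so
\[
1=a^\circ+\sum_{j\ne i}\max\{\tau,e^{-\eps}\bar q_j\}\le\psi(a^\circ).
\]
In both cases $a^\circ\ge a^*$, and hence $\Gamma_f\le g_f(a^*)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:floor}}

\begin{proof}
The claim is clear for $B=\emptyset$ and $B=[n]$. For any other $B$, the number $x=\sum_{i\in B}m_i$ lies in $[b,1-\lambda-b]=[b,1-F(b)]$. The concave function $v\mapsto F(v)-v$ equals $\lambda$ at the left endpoint. It is at least $\lambda$ at the right endpoint, because $F(1-F(b))\ge1-b$. Hence $F(x)\ge x+\lambda$. Since $r-m$ is nonnegative and has total mass $\lambda$,
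\[
r(B)\le x+\lambda\le F(x)\le F(r'(B)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:func} and~\ref{thm:funcmech}}

\begin{proof}
Label the letters so that $q_1=q_{\min}$, and put $b_n=b(1/n)$. By \eqref{eq:b}, $F(b_n)+(n-1)b_n=1$.

\textbf{Lower bounds.} Let $\A$ be $F$-LDP with $\A(q)=q$, and put $a=\min_i\A(\delta_i)_i$. The worst-case divergence of $\A$ is at least $g_f(a)$. Comparing $\A(\delta_1)$ with $\A(q)$ gives $a\le F(q_1)$.

Suppose that $a>F(b_n)$. For $j\ne1$, we have $F(\A(\delta_1)_j)\ge\A(\delta_j)_j>F(b_n)$, so $\A(\delta_1)_j>b_n$. The entries of $\A(\delta_1)$ would then sum to more than $F(b_n)+(n-1)b_n=1$. This contradiction shows that $a\le F(\min\{q_1,b_n\})$.

For a linear sampler, we follow the diagonal bound of \citet{zda}. Let $b=b(q_1)$. If $\sK_{11}>F(b)$, then privacy gives $\sK_{j1}>b$ for all $j\ne1$. This leads to the contradiction
\[
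q_1=\sum_jq_j\sK_{j1}>q_1F(b)+(1-q_1)b=q_1 .
\]
Hence $a\le F(b(q_1))$.

\textbf{Upper bounds.} If $m$, $b$, and $\lambda$ are as in Lemma~\ref{lem:floor}, then for every $p\in\Delta([n])$, the vector $m+\lambda p$ is a probability vector and
\begin{equation}\label{eq:dom}
m_i+\lambda p_i\ge(b+\lambda)p_i=F(b)p_i .
\end{equation}

Consider (b) first. Equation \eqref{eq:b} says that $(1-\lambda)q_1=b$. Thus $m=(1-\lambda)q$ satisfies the hypotheses of Lemma~\ref{lem:floor}, and $\A(p)=m+\lambda p$ is $F$-LDP. Clearly $\A(q)=q$. By \eqref{eq:dom} and \eqref{eq:ratio}, its worst-case divergence is at most $g_f(F(b))$.

Now consider (a). Since $b\le b_n$, we have $F(b)+(n-1)b\le1$, that is, $nb\le1-\lambda$. Since $b\le q_1$, the sum $\sum_i\max\{b,\theta q_i\}$ moves continuously from $nb$ to $1$ as $\theta$ moves from $0$ to $1$. So $\theta$ exists, and $b\le m_i\le q_i$ for all $i$.

By \eqref{eq:dom}, the sum $\sum_i\max\{m_i,\kappa p_i\}$ is at most $1$ at $\kappa=F(b)$. It is at least $1$ at $\kappa=1$. Hence a normalizing $\kappa\in[F(b),1]$ exists, and by monotonicity the output does not depend on its choice. The sampler is $F$-LDP by Lemma~\ref{lem:floor}, and it preserves $q$ because $m\le q$. Since $\A(p)\ge F(b)p$, its worst-case divergence is at most $g_f(F(b))$ by \eqref{eq:ratio}. Both upper bounds match the lower bounds.

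Finally, let $r=\A(p)$ in (a). If $\gamma\kappa\ge1$, then $H_\gamma(p\|r)=0$. If $\gamma\kappa<1$, then $\gamma r_i>p_i$ implies $r_i=m_i\le q_i$, so $\sum_i(\gamma r_i-p_i)_+\le\sum_i(\gamma q_i-p_i)_+$. In both cases $H_\gamma(p\|r)\le H_\gamma(p\|q)$, and Lemma~\ref{lem:hockey} gives $D_f(p\|r)\le D_f(p\|q)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
(a) The extreme points of $\cP$ are $p^j$, the uniform distribution on $\{0,j\}$, and $\tilde p^j$, the uniform distribution on the complement of $\{0,j\}$, for $j=1,2,3$. For $t\in[0,1/4]$, define vectors $U^j$ and $V^j$, each with sum $9$, as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
&entry $0$&entry $j$&each other entry\\
\midrule
$U^j$&$3$&$4+2t$&$1-t$\\
$V^j$&$0$&$2+4t$&$7/2-2t$\\
\bottomrule
\end{tabular}
\end{center}
For outputs $Y/9$ and $Y'/9$, the privacy condition is $d(Y,Y'):=\sum_i(Y_i-2Y_i')_+\le3$. For $j\ne k$, direct calculation gives
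\begin{gather*}
d(U^j,U^k)=2+4t,\qquad d(U^j,V^j)=d(U^j,V^k)=d(V^j,U^j)=3,\\
d(V^j,U^k)=\tfrac32+6t,\qquad d(V^j,V^k)=0 .
\end{gather*}
All of these are at most $3$. Since $d$ is convex in each argument, the privacy condition holds throughout the convex hull of the six vectors. This hull contains $9q=\frac13\sum_jV^j$.

Define $\A_t(p^j)=U^j/9$ and $\A_t(\tilde p^j)=V^j/9$. Send $q$, and all inputs outside $\cP$, to $q$. For any other input, fix a representation as a mixture of extreme points and output the same mixture of their images. Then $\A_t$ is private and preserves $q$. By joint convexity of $D_f$, its worst case over $\cP$ is at an extreme point.

The worst-case $\tv$ error of $\A_0$ is $2/9$. Let $\A$ be minimax optimal for $\tv$, and put $r=\A(p^1)$. Then
\[
\tfrac79\le\A(\tilde p^1)(\{2,3\})\le2(r_2+r_3)+\tfrac13,
\]
so $r_0+r_1\le7/9$. Also $r_0\le2q_0+1/3=3/9$. Hence $r_0r_1\le r_0(7/9-r_0)\le12/81$, and
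\[
\kl(p^1\|r)=-\tfrac12\log(4r_0r_1)\ge-\tfrac12\log\tfrac{48}{81}.
\]
For $\A_{1/100}$, the corresponding products at the extreme points are $3\cdot4.02/81$ and $3.48^2/81$. Both exceed $12/81$. So $\A_{1/100}$ has a strictly smaller worst-case $\kl$ error than $\A$.

(b) Take $\X$ to be the support of $\mu$. The constant $m=2/3$ is a floor, and $\Pi_m$ preserves $\mu$. By Lemma~\ref{lem:proj},
\[
\tv(p,\Pi_m(p))=\max\Big\{\int(p-\tfrac43)_+,\ \int(p-\tfrac23)_+-\tfrac13\Big\}.
\]
On $[0,2]$, we have $(x-\frac43)_+\le x/3$ and $(x-\frac23)_+\le2x/3$, in each case with equality only at $0$ and $2$. So the error is at most $1/3$, with equality only if $p=2\cdot\one_S$ for a set $S$ with $\mu(S)=1/2$. If there is no such set, continuity and the compactness of $\cP$ give $\Gamma_\tv<1/3$.

If such a set $S$ exists, every $(\log2)$-LDP sampler satisfies
\[
\A(2\cdot\one_S)(S)\le2\big(1-\A(2\cdot\one_{S^c})(S^c)\big).
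\]
One of the two probabilities is therefore at most $2/3$, and $\Gamma_\tv=1/3$. Deciding whether such a set exists is the \textsc{Partition} problem, which is NP-complete \citep{karp}.
\end{proof}

\end{document}
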